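\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\Zz}{\mathcal Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\hJ}{\widehat J_n}
\newcommand{\hO}{\widehat\Omega_n}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\amin}{\alpha_{\min}}

\title{Learning Costs from Samples: A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andrade, Peyr\'e and Poon proved finite-sample recovery bounds for the cost of an
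entropic unbalanced transport problem and for the potential of a
Jordan--Kinderlehrer--Otto (JKO) step. Their proof relies on a separate
sample-complexity theory for the forward problem and on a matrix martingale
analysis of the curvature of the loss. We give a short proof that needs neither.
One monotonicity inequality compares two solutions of the optimality system.
For two empirical solutions it gives strong convexity of the loss, and for an
empirical solution and the population solution it gives the error bound. Beyond
textbook facts, the only result quoted is Hoeffding's inequality for vectors.
The constants are explicit, the marginal penalties need not be smooth, and the
rate has no logarithmic factor and no explicit dependence on the number of
parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Observed matchings and population snapshots are often modeled as minimizers of a
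convex problem over measures, whose cost one would like to learn from samples.
Andrade, Peyr\'e and Poon~\cite{APP} estimate the cost by minimizing the
optimality gap of the data. Their abstract stability theorem bounds the error
under three hypotheses: concentration of the observed moments, stability of the
forward solution, and strong convexity of the loss. That theorem is elementary.
The difficulty lies in the recovery theorem for unbalanced optimal transport
(UOT), where the hypotheses must be verified, and from which their JKO result is
derived. This paper proves all three theorems.

The main simplification is that forward stability is never needed. To locate the
estimator, it is enough to show that the gradient of the loss points away from
the true parameter outside a small ball. The computation that proves strong
convexity also proves this, because the population solution satisfies the
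empirical optimality system up to errors that are averages of fixed bounded
functions.

\subsection{Previous works}

\paragraph{Recovery guarantees for unbalanced transport.}
The only proof of the UOT recovery theorem that we know is the one
in~\cite{APP}. It imports forward stability from the companion
paper~\cite{APPforward}. That paper studies a translation-invariant envelope of
the dual problem, confines the anchored potentials to a compact set, bounds the
remaining scalar translation, proves that this translation is stable under
sampling, and deduces a bound on the plan. Curvature is treated separately in
the three appendices of~\cite{APP}, using gauge-fixed duals, an expectation
computation for a doubly centered Gram matrix, and the matrix Freedman
inequality. We use none of these results. We do take from~\cite{APP} the
identifiability conditions, the way marginal curvature controls additive
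directions, and the reduction of JKO to UOT.

\paragraph{Balanced entropic transport.}
Testing the empirical optimality conditions at the population potentials is an
idea of Rigollet and Stromme~\cite{RS}. Carlier, Dupuy, Galichon and
Sun~\cite{SISTA} treat inverse transport as one convex problem in the parameter
and the potentials. For balanced transport with an $\ell_1$ penalty, Andrade,
Peyr\'e and Poon~\cite[Proposition~6]{APPsparse} bound the sampling error of
these variables jointly. That argument is the closest ancestor of our comparison
inequality. Peyr\'e, Poon and Tron~\cite{PPT} study vanishing regularization,
which is not considered here.

\paragraph{Construction of the potentials.}
Fortet~\cite{Fortet} solved the Schr\"odinger system by a truncated monotone
iteration, removing the truncation by comparing total masses; see Essid and
Pavon~\cite{EP} and L\'eonard~\cite{Leonard}. S\'ejourn\'e et al.~\cite{SFVTP}
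write the unbalanced Sinkhorn step as a soft minimum followed by a monotone
nonexpansive scalar map. Combining these two ideas gives us existence of the
potentials and all the bounds on them in one step.

\subsection{Contributions}

\begin{itemize}
\item \textbf{One inequality for curvature and error.}
Theorem~\ref{thm:uot} is the UOT recovery theorem. Both of its conclusions come
from Proposition~\ref{prop:compare}. The abstract theorem and the JKO theorem
are Theorems~\ref{thm:abstract} and~\ref{thm:jko}.

\item \textbf{Elementary ingredients.}
The potentials are built in Proposition~\ref{prop:potentials} without
compactness or a duality theorem. All sampling errors, including that of the
feature covariance, are controlled by Lemma~\ref{lem:conc}, which treats paired
and independent samples together.

\item \textbf{A stronger statement.}
With $S$ parameters and $n$ samples, the factors $\sqrt S$, $\log S$ and
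$\log n$ of~\cite{APP} disappear. So do the smoothness assumptions on the
conjugates of the marginal penalties.
\end{itemize}

\section{Inverse problems over measures}\label{sec:setting}

We first recall the framework of~\cite{APP}. All spaces are Polish and all
functions are Borel. We write $|\cdot|$ for the Euclidean norm (the Frobenius
norm for matrices) and $B_K=\{\theta\in\RR^S:|\theta|\le K\}$. Given a
functional $\Omega$ on finite nonnegative measures, $\mu_\Omega[V]$ denotes the
minimizer of $\langle V,\mu\rangle+\Omega(\mu)$.

\paragraph{Parametrization.}
The costs are $V_\theta=\phi_0+\theta\cdot\phi$, where $\phi$ takes values in
$\RR^S$. The data are generated by $\mu^\star=\mu_\Omega[V_{\theta^\star}]$.

\paragraph{The Fenchel--Young loss.}
From an observed measure $\hmu$ and an empirical functional $\hO$ one forms
\[
\hJ(\theta)=\langle V_\theta,\hmu\rangle
-\inf_\mu\big\{\langle V_\theta,\mu\rangle+\hO(\mu)\big\}.
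\]
This is a supremum of affine functions of $\theta$. It is therefore convex, and
wherever the infimum is attained,
\begin{equation}\label{eq:subgrad}
\big\langle\phi,\hmu-\mu_{\hO}[V_\theta]\big\rangle\in\partial\hJ(\theta).
\end{equation}

\subsection{Examples}\label{sec:examples}

\paragraph{Running example: Inverse unbalanced optimal transport.}
Let $P,Q$ be probability measures on $\Xx,\Yy$ and let $m_1,m_2,\epsilon>0$. Let
$\varphi_1,\varphi_2:\RR\to[0,\infty]$ be convex and lower semicontinuous,
infinite on $(-\infty,0)$, with $\varphi_i(1)=0$. Put
$D_\varphi(\mu|\nu)=\int\varphi(d\mu/d\nu)\,d\nu$. The choice
$\varphi(a)=a\log a-a+1$ gives $\KL$. For $\mu\ll P\otimes Q$ with marginals
$\mu_1,\mu_2$, set
\begin{equation}\label{eq:Omega}
\Omega_{P,Q}(\mu)=\epsilon\KL(\mu\,|\,m_1P\otimes m_2Q)
+D_{\varphi_1}(\mu_1|m_1P)+D_{\varphi_2}(\mu_2|m_2Q),
\end{equation}
and set $\Omega_{P,Q}(\mu)=\infty$ otherwise. We take $\Omega=\Omega_{P,Q}$ and
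assume that $\phi_0$ is bounded and $|\phi|\le C_\phi$. Continuous features and
compactly supported measures, as in~\cite{APP}, are covered by restricting to
the supports.

The observations are i.i.d.\ pairs $(X_i,Y_i)_{i\le n}$ with $X_i\sim P$ and
$Y_i\sim Q$, and i.i.d.\ points $(Z_i)_{i\le n}$ of law $\mu^\star/m^\star$,
where the mass $m^\star$ of $\mu^\star$ is known. Set
\[
P_n=\frac1n\sum_i\delta_{X_i},\qquad Q_n=\frac1n\sum_i\delta_{Y_i},\qquad
\hmu=\frac{m^\star}n\sum_i\delta_{Z_i},\qquad \hO=\Omega_{P_n,Q_n}.
\]
The dependence within a pair, and between the pairs and the $Z_i$, is arbitrary.
This covers three independent samples, as well as the balanced design
$Z_i=(X_i,Y_i)$.

For a function $h(x,y)$, we write $Ph$ for its integral in $x$ and $Qh$ for its
integral in $y$. The inner product and norm of $L^2(P_n\otimes Q_n)$ are
$\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. Functions of one variable are
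regarded as functions on $\Xx\times\Yy$.

\paragraph{Running example: Inverse gradient flow.}
Let $\Zz\subset\RR^d$ be compact with diameter $D$, and let
$V_\theta=\theta\cdot\phi$ on $\Zz$ with $|\phi|\le C_\phi$. For probability
measures $P,\mu$ on $\Zz$, let $W^2_{2,\epsilon}(\mu,P)$ be the infimum of
$\int|x-y|^2d\pi+\epsilon\KL(\pi|P\otimes\mu)$ over couplings $\pi$ of $P$ and
$\mu$. Two snapshots $P,Q$ form a JKO step of size $\tau>0$ if $Q$ minimizes
$\langle V_{\theta^\star},\mu\rangle+\tau^{-1}W^2_{2,\epsilon}(\mu,P)$ among
probability measures. With $P_n,Q_n$ as above, the sharpened loss
of~\cite{APP} is $\hJ$ for
\[
\hmu=Q_n,\qquad
\hO(\mu)=\tau^{-1}W^2_{2,\epsilon}(\mu,P_n)+r\KL(\mu|Q_n),
\]
where $\mu$ again ranges over probability measures.

\section{Stability}

\subsection{A localization principle}

A convex function whose subgradients point outward on a shell has its minimum
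inside the shell. We use this standard fact in the following form.

\begin{lem}[Localization]\label{lem:loc}
Let $J:\RR^S\to\RR\cup\{\infty\}$ be convex, and finite and strongly convex on
$B_K$. Let $0\le\rho<K-|\theta^\star|$. Suppose that at each $\theta$ with
$\rho<|\theta-\theta^\star|<K-|\theta^\star|$ there is $G\in\partial J(\theta)$
with $G\cdot(\theta-\theta^\star)>0$. Then $J$ has a unique minimizer on
$\RR^S$, and it lies within distance $\rho$ of $\theta^\star$.
\end{lem}

\begin{proof}
If $|\theta'-\theta^\star|>\rho$, the open segment from $\theta^\star$ to
$\theta'$ contains a point $\theta$ of the shell, and
$J(\theta')\ge J(\theta)+G\cdot(\theta'-\theta)>J(\theta)$. Hence every
minimizer of $J$, over $\RR^S$ or over a ball centered at $\theta^\star$, lies
within distance $\rho$ of $\theta^\star$. On a closed ball of radius slightly
larger than $\rho$, a minimizer exists by continuity. It is interior, hence
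global. Strong convexity gives uniqueness.
\end{proof}

The abstract theorem of~\cite[Section~4.1]{APP} follows, essentially as it does
there.

\begin{thm}[Abstract stability]\label{thm:abstract}
Suppose that $\hJ$ is $\alpha$-strongly convex on $B_K$ and that
\[
|\langle\phi,\hmu-\mu^\star\rangle|\le\gamma_1,\qquad
|\langle\phi,\mu_{\hO}[V_{\theta^\star}]-\mu^\star\rangle|\le\gamma_2,\qquad
\gamma_1+\gamma_2<\alpha(K-|\theta^\star|).
\]
Then $\hJ$ has a unique minimizer $\widehat\theta_n$, and
$|\widehat\theta_n-\theta^\star|\le(\gamma_1+\gamma_2)/\alpha$.
\end{thm}

\begin{proof}
By~\eqref{eq:subgrad}, $\hJ$ has a subgradient of norm at most
$\gamma_1+\gamma_2$ at $\theta^\star$. Any subgradient $G$ at an interior point
$\theta^\star+\Delta$ of $B_K$ thus satisfies
$G\cdot\Delta\ge\alpha|\Delta|^2-(\gamma_1+\gamma_2)|\Delta|$. Apply
Lemma~\ref{lem:loc}.
\end{proof}

In the applications we check the hypothesis of Lemma~\ref{lem:loc} directly, so
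that $\gamma_2$ does not have to be estimated.

\subsection{Application 1: Inverse unbalanced optimal transport}

We work in the first example of Section~\ref{sec:examples}. The two assumptions
below are those of~\cite[Section~4.2]{APP} without the smoothness requirements.
A function is \emph{locally strongly convex} if it is strongly convex on each
compact interval in its domain. Put $\sigma_i=1$ if the conjugate $\varphi_i^*$
is locally strongly convex, and $\sigma_i=0$ otherwise.

\begin{assumption}[Marginal penalties]\label{ass:pen}
Either the problem is balanced, meaning that
$\varphi_1^*(s)=\varphi_2^*(s)=s$ and $m_1=m_2$, or $\sigma_1+\sigma_2\ge1$ and
there are $a,a'\in\dom\varphi_1$ and $b,b'\in\dom\varphi_2$ with $bm_2>am_1$ and
$b'm_2<a'm_1$.
\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
The matrix $PQ(\bar\phi\bar\phi^\top)$ has smallest eigenvalue $\amin>0$ in one
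of the following cases:
\begin{itemize}
\item[(i)] $\bar\phi=\phi-Q\phi-P\phi+PQ\phi$;
\item[(ii)] $\bar\phi=\phi-Q\phi$ and $\sigma_2=1$;
\item[(iii)] $\bar\phi=\phi$ and $\sigma_1=\sigma_2=1$.
\end{itemize}
\end{assumption}

In each case $|\bar\phi|\le4C_\phi$. Also $\amin\le C_\phi^2$, because centering
is an orthogonal projection in $L^2(P\otimes Q)$.

\paragraph{Normalization to a common mass.}
The intervals $m_1\dom\varphi_1$ and $m_2\dom\varphi_2$ have a common relative
interior point $m>0$. This is clear in the balanced case. In the other case,
disjoint relative interiors would put one interval weakly to the left of the
other, which Assumption~\ref{ass:pen} forbids. We can therefore choose
$s_i\in\partial\varphi_i(m/m_i)$ and define
\[
\psi_i(s)=\frac{m_i}m\,\varphi_i^*(s_i+s),\qquad
c_0=s_1+s_2+\epsilon\log\frac m{m_1m_2}.
\]
The purpose of this choice is that $1\in\partial\psi_i(0)$ for both $i$.

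For $z\in\RR$, let $T_i(z)$ minimize
$s\mapsto\psi_i(s)+\epsilon e^{(z-s)/\epsilon}$. This is the scalar map
of~\cite{SFVTP}. The objective is lower semicontinuous, strictly convex, and
coercive since $\psi_i(s)\ge\psi_i(0)+s$. So $T_i$ is well defined, and
\begin{equation}\label{eq:T}
s=T_i(z)\iff e^{(z-s)/\epsilon}\in\partial\psi_i(s).
\end{equation}
For $s=T_i(z)$ and $s'=T_i(z')$, monotonicity of $\partial\psi_i$ gives
$(s-s')\big((z-s)-(z'-s')\big)\ge0$. Hence $T_i$ is nondecreasing and
$1$-Lipschitz. Since $T_i(0)=0$, the value $T_i(z)$ lies between $0$ and $z$.

\paragraph{Constants.}
Fix $K>|\theta^\star|$ and set
\[
L=|c_0|+\|\phi_0\|_\infty+C_\phi K,\qquad
\Lambda=e^{4L/\epsilon},\qquad I_i=T_i([-4L,4L]).
\]
Each $I_i$ is a compact interval in $\dom\psi_i$. Choose
$0<\kappa\le1/(\epsilon\Lambda)$ such that $\psi_i$ is $\kappa$-strongly convex
on $I_i$ whenever $\sigma_i=1$.

\begin{thm}[Recovery for inverse UOT]\label{thm:uot}
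Suppose that Assumptions~\ref{ass:pen} and~\ref{ass:id} hold. Let $t>0$ and
\[
n\ge640^2\,\frac{C_\phi^4}{\amin^2}\,(t+4),\qquad
\alpha_\star=\frac{m\kappa\,\amin}{6\Lambda}.
\]
With probability at least $1-e^{-t}$, the following two statements hold.
\begin{itemize}
\item[(a)] $\hJ$ is strongly convex on $B_K$ with modulus
$\Lambda\alpha_\star\ge\alpha_\star$.
\item[(b)] If the number $\rho$ below is less than $K-|\theta^\star|$, then
$\hJ$ has a unique minimizer $\widehat\theta_n$ on $\RR^S$, and
\[
|\widehat\theta_n-\theta^\star|\le
\rho:=\frac{80\,m\,C_\phi}{\alpha_\star}\sqrt{\frac{t+4}n}.
\]
\end{itemize}
\end{thm}

\begin{proof}
We use Propositions~\ref{prop:potentials}--\ref{prop:curv}, proved in the next
three subsections, and Lemma~\ref{lem:conc}. By
Proposition~\ref{prop:potentials}, for $\theta\in B_K$,
\[
\mu^\star=m\,p^\star\,P\otimes Q,\qquad
\mu_{\hO}[V_\theta]=m\,p_\theta\,P_n\otimes Q_n,
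\]
with $p^\star\le\Lambda$. In particular $m^\star\le m\Lambda$. The same
proposition with larger $K$ shows that $\hJ$ is finite everywhere.
By~\eqref{eq:subgrad}, a subgradient of $\hJ/m$ at $\theta\in B_K$ is
\[
G(\theta)=m^{-1}\langle\phi,\hmu\rangle-P_nQ_n(\phi\,p_\theta).
\]

\emph{The event.} Let $\delta=10\sqrt{(t+4)/n}$, so that
$64C_\phi^2\delta\le\amin$. By Lemma~\ref{lem:conc}, outside an event of
probability at most $39e^{-t-4}\le e^{-t}$, the four deterministic functions
$h=p^\star,\ \phi p^\star,\ \bar\phi,\ \bar\phi\bar\phi^\top$ satisfy
\begin{equation}\label{eq:event}
\max\big\{\|(Q_n-Q)h\|_n,\ \|(P_n-P)h\|_n,\ |(P_nQ_n-PQ)h|\big\}
\le\delta\sup|h|,
\end{equation}
and $|\langle\phi,\hmu-\mu^\star\rangle|\le m^\star C_\phi\delta$. Consequently
\[
r_0:=m^{-1}\langle\phi,\hmu\rangle-P_nQ_n(\phi\,p^\star)
\quad\text{satisfies}\quad|r_0|\le2\Lambda C_\phi\delta .
\]
The rest of the proof is deterministic. Put $\beta=\sqrt{\amin/6}\le C_\phi$.
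By Proposition~\ref{prop:curv}, the quantity $N$ in
Proposition~\ref{prop:compare} always satisfies $N\ge\beta|\Delta|$.

\emph{(a) Two empirical solutions.} Let $\theta,\theta'\in B_K$ and
$\Delta=\theta-\theta'$. Proposition~\ref{prop:compare} for $p_\theta$ and
$p_{\theta'}$ has no error term, so
\[
\Delta\cdot\big(G(\theta)-G(\theta')\big)
=\langle\Delta\cdot\phi,\,p_{\theta'}-p_\theta\rangle_n
\ge\kappa N^2\ge\kappa\beta^2|\Delta|^2 .
\]
Integrating along segments shows that $\hJ$ is strongly convex on $B_K$ with
modulus $m\kappa\beta^2=\Lambda\alpha_\star$.

\emph{(b) An empirical solution and the population solution.} Let
$\theta\in B_K$ and $\Delta=\theta-\theta^\star$.
Proposition~\ref{prop:compare} for $p_\theta$ and $p^\star$, with
\eqref{eq:event} for $h=p^\star$, gives
\begin{align*}
\Delta\cdot G(\theta)
&=\Delta\cdot r_0+\langle\Delta\cdot\phi,\,p^\star-p_\theta\rangle_n\\
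&\ge\kappa N^2-\Lambda\delta\,\big(3N+5C_\phi|\Delta|\big)
\ \ge\ \frac N\beta\,\big(\kappa\beta^2|\Delta|-8\Lambda C_\phi\delta\big).
\end{align*}
This is positive when $|\Delta|>8\Lambda C_\phi\delta/(\kappa\beta^2)=\rho$.
Lemma~\ref{lem:loc} concludes the proof.
\end{proof}

\paragraph{Comments on the statement.}
Taking $K=2|\theta^\star|$ gives the recovery theorem
of~\cite[Section~4.2]{APP}. Indeed $t+4\le6(t+\log2S)$, so the sample-size
condition there implies ours, and our error bound implies theirs for both paired
and independent samples.\footnote{We read $\log S$ in the error bounds
of~\cite{APP} as $\log 2S$, as in their sample-size condition. This matters only
when $S=1$ and $t\downarrow0$, where the literal bound for independent samples
would tend to zero at fixed $n$.}
To compare curvature constants, let $\kappa_0$ be the minimum of $1/\epsilon$
and the moduli of strong convexity on $I_i$ of those $\psi_i$ with $\sigma_i=1$.
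The choice $\kappa=\kappa_0/\Lambda$ yields the form stated in~\cite{APP}:
\[
\alpha_\star=C_1\,\amin\,e^{-8C_\phi K/\epsilon},\qquad
C_1=\tfrac16\,m\,\kappa_0\,e^{-8(|c_0|+\|\phi_0\|_\infty)/\epsilon}.
\]
The quantities in $C_1$ enter the implicit constants of~\cite{APP} through the
masses, the bounds on the potentials, and the local curvature of $\varphi_i^*$.
We claim no improvement in the exponential dependence on $1/\epsilon$: the role
of their factor $e^{\|V_{\theta^\star}\|_\infty/\epsilon}$ is played by the
factor $\Lambda$ included in $\alpha_\star$.

For a penalty $\lambda_i\KL$ one has $\psi_i'(s)=e^{s/\lambda_i}$ and
$T_i(z)=\lambda_iz/(\lambda_i+\epsilon)$, so $\psi_i''\ge1/(\lambda_i\Lambda)$
on $I_i$. If each penalty is of this type or is a hard constraint (counted as
$\lambda_i=0$), the only requirement on $\kappa$ is therefore
\begin{equation}\label{eq:KL}
0<\kappa\le\frac1{\Lambda\max\{\epsilon,\lambda_1,\lambda_2\}}.
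\end{equation}

\subsubsection{Bounded potentials}

The next result applies to the population problem and to the empirical problem
alike. Our potentials have the opposite sign to the usual ones.

\begin{prop}[Solution of the forward problem]\label{prop:potentials}
Let $\theta\in B_K$ and let $P',Q'$ be any probability measures on $\Xx,\Yy$.
There are $f:\Xx\to I_1$ and $g:\Yy\to I_2$ such that
$p=e^{-(V_\theta+c_0+f+g)/\epsilon}$ satisfies $\Lambda^{-1}\le p\le\Lambda$
everywhere and
\begin{equation}\label{eq:system}
Q'p\in\partial\psi_1(f)\quad P'\text{-a.e.},\qquad
P'p\in\partial\psi_2(g)\quad Q'\text{-a.e.}
\end{equation}
The measure $m\,p\,P'\otimes Q'$ is the unique minimizer of
$\langle V_\theta,\cdot\rangle+\Omega_{P',Q'}$.
\end{prop}

We fix one such triple $(f,g,p)$ and call it the \emph{solution} for
$(\theta,P',Q')$.

\begin{proof}
Let $U=V_\theta+c_0$, so that $|U|\le L$. Given $z:\Xx\to[-3L,3L]$, define in
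turn
\[
f=T_1(z),\quad z_2=\epsilon\log P'e^{-(U+f)/\epsilon},\quad
g=T_2(z_2),\quad z_1=\epsilon\log Q'e^{-(U+g)/\epsilon},
\]
and let $\Gamma z$ be $z_1$ truncated to $[-3L,3L]$. Two of these steps reverse
order and the others preserve it, so $\Gamma$ preserves order. Its iterates from
the constant $3L$ decrease pointwise, and their limit $z$ is a fixed point by
dominated convergence. We take the functions associated with this $z$. Both
$z_1$ and $z_2$ have oscillation at most $2L$, and
\[
Q'p=e^{(z_1-f)/\epsilon},\qquad P'p=e^{(z_2-g)/\epsilon}.
\]
By~\eqref{eq:T}, the system~\eqref{eq:system} follows once $z_1=z$ holds
$P'$-a.e.

\emph{The truncation is inactive.} Suppose that $z_1>3L$ at some point. Then
$z_1>0$ everywhere, so $f\le z\le z_1$ and
$Q'p\ge e^{(z_1-z)/\epsilon}\ge1$. The definition of $z_1$ also forces $g<-2L$
at some point, and there $z_2\le g<-2L$. Hence $z_2<0$ everywhere, so $z_2\le g$
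and $P'p\le1$. The two marginals of $p$ have the same integral, so $z_1=z$
$P'$-a.e. If $z_1<-3L$ at some point, the same argument applies with the signs
and inequalities reversed. In the remaining case $z_1=z$ everywhere.

\emph{Bounds.} We have $|f|\le|z|\le3L$ and so $|z_2|\le4L$. Thus $f$ and $g$
take values in $I_1$ and $I_2$. As a $1$-Lipschitz function of $z_1$, $f$ has
oscillation at most $2L$, and the definition of $z_2$ gives
$|f(x)+z_2(y)|\le3L$. Since $g(y)$ lies between $0$ and $z_2(y)$, also
$|f(x)+g(y)|\le3L$. Hence $\Lambda^{-1}\le p\le\Lambda$.

\emph{Optimality.} Let $\mu=m\,p\,P'\otimes Q'$. By conjugacy,
\eqref{eq:system} says that $s_1+f$ and $s_2+g$ are subgradients of $\varphi_1$
and $\varphi_2$ at $d\mu_1/d(m_1P')$ and $d\mu_2/d(m_2Q')$. These slopes and
densities are bounded and $\varphi_i(1)=0$, so $\Omega_{P',Q'}(\mu)<\infty$.
Apply the tangent inequality to each of the three integrands
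in~\eqref{eq:Omega}. The objective at any $\tilde\mu\ll P'\otimes Q'$ exceeds
its value at $\mu$ by at least
\[
\Big\langle V_\theta+\epsilon\log\frac{mp}{m_1m_2}+(s_1+f)+(s_2+g),\
\tilde\mu-\mu\Big\rangle=0.
\]
Strict convexity of the entropy gives uniqueness.
\end{proof}

\subsubsection{Comparison of two solutions}

For $\Delta\in\RR^S$ and functions $u(x),v(y)$, define $w$ and $N\ge0$ by
\begin{equation}\label{eq:N}
w=\Delta\cdot\phi+u+v,\qquad
N^2=\|w\|_n^2+\sigma_1\|u\|_n^2+\sigma_2\|v\|_n^2 .
\end{equation}
Almost surely, the solution for $(\theta^\star,P,Q)$ satisfies~\eqref{eq:system}
at all the points $X_i$ and $Y_j$. We discard the exceptional null event
throughout.

\begin{prop}[Comparison inequality]\label{prop:compare}
Let $(f,g,p)$ be the solution for $(\theta,P_n,Q_n)$, with $\theta\in B_K$. Let
$(f',g',p')$ be the solution for $(\theta',P',Q')$, which is either
$(\theta',P_n,Q_n)$ with $\theta'\in B_K$, or $(\theta^\star,P,Q)$. Set
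\[
\Delta=\theta-\theta',\quad u=f-f',\quad v=g-g',\quad
r_1=(Q_n-Q')p',\quad r_2=(P_n-P')p'.
\]
Then
\[
\langle\Delta\cdot\phi,\,p'-p\rangle_n
\ \ge\ \kappa N^2-3\big(N+C_\phi|\Delta|\big)\max_{i=1,2}\|r_i\|_n .
\]
\end{prop}

\begin{proof}
Put $R=\langle u,r_1\rangle_n+\langle v,r_2\rangle_n$. Substituting
$\Delta\cdot\phi=w-u-v$ gives the identity
\[
\langle\Delta\cdot\phi,\,p'-p\rangle_n
=\langle w,p'-p\rangle_n+\langle u,Q_np-Q'p'\rangle_n
+\langle v,P_np-P'p'\rangle_n-R.
\]
Since $w=\epsilon\log(p'/p)$ and $p,p'\ge\Lambda^{-1}$, we have
$w(p'-p)\ge w^2/(\epsilon\Lambda)\ge\kappa w^2$. By~\eqref{eq:system} and the
choice of $\kappa$, the second and third terms are at least
$\kappa\sigma_1\|u\|_n^2$ and $\kappa\sigma_2\|v\|_n^2$. The first three terms
thus sum to at least $\kappa N^2$.

It remains to bound $R$ by Cauchy--Schwarz. Note that
$\|u+v\|_n\le N+C_\phi|\Delta|$. If some $\sigma_i=1$, one of $u,v$ has norm at
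most $N$, so $\|u\|_n+\|v\|_n\le3N+C_\phi|\Delta|$. In the balanced case
$Q'p'=P'p'=1$, so $r_1$ and $r_2$ have the same empirical mean. Moving a
constant from $v$ to $u$ then leaves $R$ and $N$ unchanged, and we may assume
$Q_nv=0$. Now $u$ and $v$ are orthogonal, so each has norm at most $\|u+v\|_n$.
\end{proof}

\begin{rem}[Forward stability as a by-product]
The bound of~\cite{APPforward} is not needed above, but it follows from the case
$\Delta=0$. Under~\eqref{eq:event} for $p^\star$, this case gives
$N\le3\Lambda\delta/\kappa$, while
$\|p_{\theta^\star}-p^\star\|_n\le\Lambda N/\epsilon$. For a fixed bounded $h$,
Lemma~\ref{lem:conc} applied to $p^\star$ and $hp^\star$ then gives, with
probability at least $1-e^{-t}$,
\[
|\langle h,\mu_{\hO}[V_{\theta^\star}]-\mu^\star\rangle|
\le m\Lambda\Big(1+\frac{3\Lambda}{\epsilon\kappa}\Big)\,\delta\,\sup|h| .
\]
\end{rem}

\subsubsection{Curvature}

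The last ingredient says that $N$ controls the parameter. Only here is the
nondegeneracy in Assumption~\ref{ass:id} used.

\begin{prop}[Empirical identifiability]\label{prop:curv}
Suppose that~\eqref{eq:event} holds for $\bar\phi$ and $\bar\phi\bar\phi^\top$,
with $64C_\phi^2\delta\le\amin$. Then $N^2\ge\amin|\Delta|^2/6$ for all
$\Delta,u,v$ in~\eqref{eq:N}.
\end{prop}

\begin{proof}
Let $W=\Delta\cdot\bar\phi$. In cases (i), (ii) and (iii), consider respectively
$w$, $w-v$ and $w-u-v$. This function has squared norm at most $3N^2$. It has
the form $W+a(x)+b(y)$, with $b=0$ in case (ii) and $a=b=0$ in case (iii). We
may assume $Q_nb=0$, and then
\[
3N^2\ge\|W\|_n^2+\big(\|a\|_n^2+2\langle a,Q_nW\rangle_n\big)
+\big(\|b\|_n^2+2\langle b,P_nW\rangle_n\big).
\]
The first bracket vanishes in case (iii). In the other cases $QW=0$, so
by~\eqref{eq:event} it is at least
$-\|Q_nW\|_n^2\ge-16C_\phi^2\delta^2|\Delta|^2$. The second bracket obeys the
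same bound, since either $b=0$ or $PW=0$. Finally, \eqref{eq:event} for
$\bar\phi\bar\phi^\top$ gives
$\|W\|_n^2\ge(\amin-16C_\phi^2\delta)|\Delta|^2$. As $\delta\le1/64$,
\[
3N^2\ge\big(\amin-32C_\phi^2\delta\big)|\Delta|^2\ge\tfrac12\amin|\Delta|^2.
\qedhere
\]
\end{proof}

\subsection{Application 2: Inverse gradient flow}

We turn to the second example of Section~\ref{sec:examples}. With
$K=2|\theta^\star|$, the next result contains the recovery theorem
of~\cite[Section~4.3]{APP}. The reduction in its proof comes from that paper.

\begin{thm}[Recovery for inverse JKO]\label{thm:jko}
Let $P,Q$ form a JKO step, and let $r>\epsilon/\tau$ and $K>|\theta^\star|$.
Suppose that the covariance matrix of $\phi$ under $Q$ has smallest eigenvalue
$\amin>0$. If $n\ge640^2C_\phi^4(t+4)/\amin^2$, then with probability at least
$1-e^{-t}$ the sharpened loss is $\alpha_\star$-strongly convex on $B_K$, where
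\[
\alpha_\star=\frac{\amin}{6r}
\exp\Big(-\frac{8(D^2+\tau C_\phi K)}{\epsilon}\Big).
\]
On the same event it has a unique minimizer, which satisfies
\[
|\widehat\theta_n-\theta^\star|\le
\frac{80\,C_\phi}{\alpha_\star}\sqrt{\frac{t+4}n},
\]
as long as this bound is less than $K-|\theta^\star|$.
\end{thm}

\begin{proof}
Put $\eta=\epsilon/\tau$. Consider~\eqref{eq:Omega} with $m_1=m_2=1$, entropic
parameter $\eta$, a hard constraint on the first marginal, and the penalty
$(r-\eta)\KL$ on the second. Take the cost
$C_\theta(x,y)=|x-y|^2/\tau+V_\theta(y)$. For probability measures $P',Q',\mu$
and a coupling $\pi$ of $P'$ and $\mu$, the chain rule reads
$\KL(\pi|P'\otimes Q')=\KL(\pi|P'\otimes\mu)+\KL(\mu|Q')$. Therefore
\[
\langle V_\theta,\mu\rangle+\tau^{-1}W_{2,\epsilon}^2(\mu,P')+r\KL(\mu|Q')
=\inf_{\pi:\,\pi_2=\mu}
\big\{\langle C_\theta,\pi\rangle+\Omega_{P',Q'}(\pi)\big\}.
\]
For $(\theta,P',Q')=(\theta^\star,P,Q)$, the left side is minimized only at
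$\mu=Q$. The optimal UOT plan $\pi^\star$ thus has second marginal $Q$. Complete
each $Y_i$ to a point $Z_i\sim\pi^\star$ by drawing its first coordinate from
the conditional law. The features depend only on $y$, so the identity for
$(P_n,Q_n)$ shows that the sharpened loss and the UOT loss for these data differ
by a constant.

Assumption~\ref{ass:pen} holds, and we may take $m=1$ and $s_1=s_2=c_0=0$.
Assumption~\ref{ass:id}(ii) is the hypothesis on the covariance. We have
$L=D^2/\tau+C_\phi K$ and $\Lambda=e^{4L/\eta}$, and \eqref{eq:KL} allows
$\kappa=1/(r\Lambda)$. Theorem~\ref{thm:uot} gives the result.
\end{proof}

\section{Conclusion}

For inverse entropic transport, curvature of the loss and stability under
sampling are two instances of one monotonicity inequality. Using it directly
removes the forward sample-complexity theorem from the proof of recovery and
leaves only averages of fixed bounded functions to estimate. The constants
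remain exponential in $1/\epsilon$ because the argument uses uniform upper and
lower bounds on the density of the plan.

\appendix

\section{Concentration of row and column averages}

We quote Hoeffding's inequality in Hilbert space~\cite[Theorem~3.5]{Pinelis}.
If $\Sigma$ is a sum of at most $n$ independent centered random vectors, each of
norm at most $2$, then $\PP(|\Sigma|\ge a)\le2e^{-a^2/(8n)}$ for all $a\ge0$.
Integrating this tail gives
\begin{equation}\label{eq:mgf}
\EE\,e^{|\Sigma|^2/(16n)}\le1+\int_0^\infty e^{a}\cdot2e^{-2a}\,da=3 .
\end{equation}

\begin{lem}[Sampling errors]\label{lem:conc}
Let $s\ge1$.
\begin{itemize}
\item[(a)] With probability at least $1-3e^{-s}$, the average of $n$ i.i.d.\
vectors of norm at most $H$ is within $4H\sqrt{s/n}$ of its mean.
\item[(b)] Let $h$ be a bounded function from $\Xx\times\Yy$ to a Euclidean
space. With probability at least $1-9e^{-s}$, \eqref{eq:event} holds with
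$\delta=10\sqrt{s/n}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from~\eqref{eq:mgf} and Markov's inequality. For (b), assume
$|h|\le1$ and put
\[
\Sigma_i=\sum_{j\ne i}\big(h(X_i,Y_j)-Qh(X_i)\big).
\]
Conditionally on $X_i$, the summands are independent and centered, whatever the
joint law of a pair. Each $\Sigma_i$ therefore satisfies~\eqref{eq:mgf}, and
convexity of the exponential gives
\[
\EE\exp\Big(\frac1n\sum_i\frac{|\Sigma_i|^2}{16n}\Big)\le3 .
\]
By Markov's inequality, $n^{-1}\sum_i|\Sigma_i|^2\le16ns$ with probability at
least $1-3e^{-s}$. Restoring the terms $j=i$ yields
\[
\|(Q_n-Q)h\|_n\le4\sqrt{s/n}+2/n\le6\sqrt{s/n}.
\]
The bound for $(P_n-P)h$ is symmetric. Finally,
\[
(P_nQ_n-PQ)h=P_n(Q_n-Q)h+(P_n-P)Qh .
\]
The first term has norm at most $\|(Q_n-Q)h\|_n$, and (a) bounds the second by
$4\sqrt{s/n}$. A union bound over the three events proves (b).
\end{proof}

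\end{document}
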